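# Minimax Limits of Federated Temporal Difference Learning for the Average Projected Bellman Error under Environment and Computation Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated temporal difference (TD) learning has been proposed as a way to minimize the average mean squared projected Bellman error (MSPBE) of $N$ heterogeneous agents, with a speedup linear in $N$. Averaging TD updates does not minimize this objective, because each agent has its own projection. We study how well any method can minimize it when each agent has $n$ samples and a feature covariance of at least $\omega I$.

We give a one-round algorithm in which agents use random *complex* step sizes, and a lower bound that holds for every estimator. For small $\omega$ and I.I.D. sampling, the algorithm has linear speedup up to $\log N\approx\pi^2\omega n$, and no method has it beyond $\log N\approx11.09\,\omega n$. We obtain the minimax error exponent in closed form. It is exact outside a short transition window and within 2% inside it. Far past the transition, the minimax excess MSPBE is $\exp(-(4+o(1))\sqrt{\omega n\log N})$, so the speedup is only logarithmic. We also treat unequal sample budgets and Markovian sampling.

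## 1 Introduction

TD learning evaluates a policy from sampled transitions. Federated reinforcement learning spreads this work over many agents, whose environments and computing power usually differ. The hope is a *linear speedup*: $N$ agents should each need $N$ times fewer samples than one.

When environments differ, one must first decide what a shared value model should achieve. Our starting point is *Finite-Time Analysis of Federated Temporal Difference Learning with Linear Function Approximation under Environment and Computation Heterogeneity*, which we call the HFTD paper after its algorithm. It proposes to judge a model in an environment drawn at random from those of the agents, and takes the average MSPBE as its objective.

Its theorems concern a different point: the root of the averaged TD update. That root minimizes the MSPBE for one agent, but generally not for two (Section 4). The average MSPBE involves the inverse of *each* agent's feature covariance, and these inverses cannot be recovered from pooled one-sample moments. Two questions therefore remain for the proposed objective: 1) Can it be minimized with vanishing error and linear speedup? 2) How far can additional agents replace local samples?

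Our contributions are as follows.

- We give the *Complex-Step Federated TD* (CFTD) algorithm. It uses one communication round and minimizes the average MSPBE with error $\tilde O(1/(Nn))$, under arbitrary heterogeneity, for exponentially many agents (Theorem 1).
- We bound the minimax risk from both sides (Theorem 2). This locates the end of linear speedup and gives the error exponent beyond it, including its leading constant. The lower bound permits unlimited communication and uses only two features.
- We characterize the effect of unequal budgets (Theorem 3) and give upper and lower bounds under Markovian sampling (Theorem 4).

Table 1: Targets and guarantees under environment heterogeneity

| References | Minimizes average MSPBE | Linear speedup for it | Minimax lower bound for it |
|---|---|---|---|
| HFTD paper | × | – | × |
| Mangold et al. (2024); Zhu et al. (2026) | × | – | × |
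| Neumann series (Agarwal et al., 2017), applied here | √ | up to $\log N\approx2\omega n$ | × |
| This paper | √ | up to $\log N\approx\pi^2\omega n$ | √ |

## 2 Related Work

**Temporal Difference Learning.** Tsitsiklis & Van Roy (1997) and Bhandari et al. (2018) analyze linear TD. Sutton et al. (2009) minimize the MSPBE with an auxiliary recursion that inverts the feature covariance. Our local update is a version of that recursion.

**Federated Reinforcement Learning.** Jin et al. (2022) and Wang et al. (2023) study an averaged environment. Mangold et al. (2024) and Zhu et al. (2026) obtain linear speedup for the root of the averaged update. Labbi et al. (2026) estimate each agent's own solution. Wai et al. (2018) minimize a multi-agent MSPBE with one common projection. We know of no minimax result for agent-specific projections.

**Estimation from Many Small Samples.** Local estimation bias survives averaging (Neyman & Scott, 1948; Zhang et al., 2013). Stochastic Neumann series make the bias of a matrix inverse exponentially small (Agarwal et al., 2017; Ghadimi & Wang, 2018), and Kong & Valiant (2018) use polynomial approximations of inverse covariances. Logarithmic gains from large populations appear in Vinayak et al. (2019). The closest rate is that of Wu & Yang (2019) for support size, whose exponent also has a square-root form and is determined up to constant factors.

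**Complex-Analytic Methods.** Our reduction from estimation to approximation follows Polyanskiy & Wu (2019). Maximum principles were used for population recovery by Polyanskiy et al. (2017) and De et al. (2017). Our upper bound uses Carleman's method of analytic continuation with an exponential multiplier. The new ingredients are the cotangent multiplier, its implementation by complex step sizes, and the change of variables that gives the matching lower bound.

## 3 Preliminaries

**Environments.** Fix a policy, a discount factor $\gamma\in[1/2,1)$, a finite state space and features $\phi(s)\in\mathbb R^d$. Agent $i$ has a transition matrix $P_i$, a stationary distribution $\pi_i$ and rewards $r_i(s,s')$. For a tuple $(s,r,s')$, write $\phi=\phi(s)$ and $\psi=\phi(s)-\gamma\phi(s')$. With $s\sim\pi_i$ and $s'\sim P_i(s,\cdot)$, set

$$C_i=\mathbb E[\phi\phi^\top],\qquad A_i=\mathbb E[\phi\psi^\top],\qquad b_i=\mathbb E[r\phi],\qquad g_i(\theta)=b_i-A_i\theta .$$

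**Assumption 1. (Boundedness)** $\|\phi(s)\|\le1$ and $|r_i(s,s')|\le1$.

**Assumption 2. (Local Coverage)** $C_i\succeq\omega I$ for every $i$.

**The Average MSPBE.** The objective is

$$F(\theta)=\frac1N\sum_iF_i(\theta),\qquad F_i(\theta)=g_i(\theta)^\top C_i^{-1}g_i(\theta).$$

Its minimizer $\theta^\circ$ solves $H\theta=h$, where

$$H=\frac1N\sum_iA_i^\top C_i^{-1}A_i,\qquad h=\frac1N\sum_iA_i^\top C_i^{-1}b_i .$$

Thus $F(\theta)-F(\theta^\circ)=\|\theta-\theta^\circ\|_H^2$.

Orthogonal projection gives $\|C_i^{-1/2}b_i\|\le1$ and $\|C_i^{-1/2}A_i\|\le2$. Stationarity gives $\theta^\top A_i\theta\ge(1-\gamma)\theta^\top C_i\theta$. Put $B=1/((1-\gamma)\sqrt\omega)$. By Cauchy–Schwarz,

$$H\succeq B^{-2}I,\qquad F(\theta^\circ)+\|\theta^\circ\|_H^2=F(0)\le1,\qquad\|\theta^\circ\|\le B.\tag{1}$$

Below, $c,C$ are positive absolute constants and $c_\delta,C_\delta$ depend only on $\delta$.

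## 4 Federated Minimization of the Average MSPBE

We first show why a new algorithm is needed. Take two states with scalar features $\pm1$. Agent 1 moves uniformly and receives reward $\phi(s)$. Agent 2 stays in place with probability $3/4$ and receives no reward. Then

$$C_1=C_2=A_1=b_1=1,\qquad A_2=1-\gamma/2,\qquad b_2=0.$$

The root of $g_1+g_2$ is $1/(1+A_2)$, whereas $\theta^\circ=1/(1+A_2^2)$.

CFTD estimates $H$ and $h$ directly. A *filter* is a random pair $(u,\chi)$ of complex numbers satisfying

$$|1-u|\le1,\qquad|\chi|\le V,\qquad\mathbb E\chi=1.$$

Here $u$ is a step size and $\chi$ is an aggregation weight. The filter's *residual* is $R(x)=\mathbb E[\chi e^{-ux}]$. Lemma 1 constructs the filters explicitly.

---

**Algorithm 1** Complex-Step Federated TD (CFTD)

1. **Input:** for each agent $i$, a budget $n_i$, a block length $m_i\le n_i$, a mean $\lambda_i\le m_i$ and a filter.
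2. Agent $i$ divides its tuples into $M_i=\lfloor n_i/m_i\rfloor$ blocks. In each block it does the following.
   - Draw $(u,\chi)$ and, independently, $K\sim\mathrm{Poisson}(\lambda_i)$. If $K>m_i-2$, record zeros and end the block.
   - Set aside two tuples, indexed by $0$ and $*$.
   - Starting from $v_0=0$, use fresh tuples $k=1,\dots,K$ to compute
   $$v_k=v_{k-1}+u(\phi_0-\phi_k\phi_k^\top v_{k-1}).$$
   - Put $z=\operatorname{Re}(\chi\phi_*^\top v_K)$ and record $(z\psi_*\psi_0^\top,\ zr_0\psi_*)$.
3. Each agent uploads the mean of its records. The server averages the uploads to obtain $(\hat H,\hat h)$.
4. **Output:** $\hat\theta\in\arg\min_{\|\theta\|\le2B}\|\hat H\theta-\hat h\|$.

---

Each local step costs $O(d)$ operations. With one block, the upload consists of $O(d)$ numbers.

### 4.1 I.I.D. Sampling

Here agent $i$ observes $n_i$ independent stationary tuples, independently of the other agents. Fix $\delta\in(0,1/4]$.

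**Theorem 1. (Linear Speedup)** Let Assumptions 1 and 2 hold. For a sufficiently large $C_\delta$, put

$$L_i=\log(C_\delta Nn_i),\qquad m_i=\left\lceil\left(\frac{1+3\delta}{\pi^2\omega}+\frac1\delta\right)L_i\right\rceil+2.$$

If $n_i\ge m_i$ for all $i$, then CFTD with the parameters of Appendix A.3 satisfies

$$\mathbb E\,F(\hat\theta)-F(\theta^\circ)\le\frac{C_\delta B^4}{N^2}\sum_i\frac{m_i^3}{n_i}.\tag{2}$$

**Remark 1.** For equal budgets and fixed $\omega,\gamma$, this is $\tilde O(1/(Nn))$. By (1), the same rate holds for $\mathbb E\|\hat\theta-\theta^\circ\|^2$. No similarity between environments is required. The polynomial factors are not optimized.

Let $\mathcal R$ be the minimax value of $\mathbb EF(\hat\theta)-F(\theta^\circ)$. The supremum is over all dimensions, state spaces, features and environments satisfying Assumptions 1 and 2. The infimum is over all estimators that know the features and see every agent's data.

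For $a>0$ and $L\ge0$, define

$$\mathcal E(a,L)=\min_{0<w\le1/2}\{a\pi\cot\pi w+Lw\}.$$

Differentiation gives

$$\mathcal E(a,L)=\begin{cases}L/2,&L\le\pi^2a,\\[2pt]\sqrt{a(L-\pi^2a)}+\dfrac L\pi\arcsin\!\big(\pi\sqrt{a/L}\big),&L>\pi^2a.\end{cases}\tag{3}$$

Let $w_1=\pi^{-1}\arctan(\pi/2)=0.319546\ldots$. Define $\mathcal E_+$ by the same minimum, restricted to $w\in(0,w_1]\cup\{1/2\}$. Appendix C shows that

$$\mathcal E_+=\mathcal E\ \text{ unless }\ \pi^2<L/a<\pi^2+4,\qquad\text{and}\qquad\mathcal E\le\mathcal E_+\le1.02\,\mathcal E\ \text{ always}.\tag{4}$$

**Theorem 2. (Minimax Risk)** Let $\omega\le\delta/3$ and $N\ge2$, and let every budget equal $n\ge3$. Put

$$a_+=(1+3\delta)\omega(n+1),\qquad L_+=\log N+\log\frac{n+1}{\omega^2},$$

$$a_-=(1-3\delta)\omega(n-2),\qquad L_-=\big(\min\{\log N,\delta^2n\}-\log(B^4n^2)\big)_+ .$$

Then

$$\frac{c_\delta}{1+\omega n}\,e^{-2\mathcal E_+(a_+,L_+)}\ \le\ \mathcal R\ \le\ C_\delta\,e^{-2\mathcal E(a_-,L_-)}.\tag{5}$$

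The upper bound is attained by CFTD, or by $\hat\theta=0$ when the bound is trivial. Moreover, however large $N$ is,

$$\mathcal R\ge\frac{c_\delta\,\omega^2}{1+\omega n}\,e^{-5(n+1)\sqrt\omega}.\tag{6}$$

**Corollary 1. (Error Exponent)** Consider a sequence of problems with

$$\omega\to0,\qquad\log(nB)=o(\log N),\qquad\log N=o(n),\qquad\omega n\log N\to\infty .$$

If $\log N/(\omega n)$ stays outside $(\pi^2,\pi^2+4)$, then

$$\log(1/\mathcal R)=(2+o(1))\,\mathcal E(\omega n,\log N).$$

If $\log N\ge11.09\,\omega n$, then eventually $\mathcal R\ge N^{-1+c}$, so linear speedup is impossible. If $\log N/(\omega n)\to\infty$, then

$$\mathcal R=\exp\!\big(-(4+o(1))\sqrt{\omega n\log N}\big).$$

**Remark 2.** In the last regime, an excess MSPBE of $\varepsilon$ corresponds to

$$n=(1+o(1))\frac{\log^2(1/\varepsilon)}{16\,\omega\log N}.$$

To halve each agent's work, one must square the number of agents. The logarithmic law also holds at constant accuracy with polynomially many agents.

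**Corollary 2. (Logarithmic Speedup)** Fix $\gamma$ and a sufficiently small $\varepsilon>0$. As $\omega\to0$, uniformly over $\omega^{-5}\le N\le\exp(\omega^{-1/2})$, the least common budget giving $\mathcal R\le\varepsilon$ is $\Theta(1/(\omega\log N))$.

**Theorem 3. (Heterogeneous Computation)** Let $\omega\le\delta/3$ and $3\le n_1\le\dots\le n_N$. Let $a_{\pm,j}$ be the quantities $a_\pm$ with $n=n_j$. For every $2\le j\le N$,

$$\mathcal R\ge\frac{c_\delta}{1+\omega n_j}\Big(\frac jN\Big)^2\exp\!\Big(-2\mathcal E_+\Big(a_{+,j},\log\frac{j(n_j+1)}{\omega^2}\Big)\Big).\tag{7}$$

If $\log N\le\delta^2n_1$, then CFTD gives

$$\mathcal R\le C_\delta B^4n_N^2(1+\log N)^2\max_j\Big(\frac jN\Big)^2e^{-2\mathcal E(a_{-,j},\log j)}.\tag{8}$$

**Remark 3.** The risk is governed by a group of the $j$ slowest agents. Their weight in the objective is $j/N$, and only their own number $j$ enters the exponent. Faster agents cannot correct their bias.

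**Remark 4.** Local coverage cannot be replaced by coverage of the mixture. For $j\le N/2$, the instances proving (7) have $N^{-1}\sum_iC_i\succeq(\delta/3)I$, so their averaged TD system is well conditioned for fixed $\gamma$. Yet for $j=\lfloor N/2\rfloor$ and any fixed budgets, (7) stays above a positive constant as $\omega\to0$.

### 4.2 Markovian Sampling

Now agent $i$ observes one trajectory of $n_i$ transitions.

**Assumption 3. (Geometric Mixing)** For some $\eta\ge1$ and $\rho\in(0,1)$, we have $\max_s\|P_i^k(s,\cdot)-\pi_i\|_{TV}\le\eta\rho^k$ for all $i,k$.

**Theorem 4. (Markovian Sampling)** Let Assumptions 1–3 hold.

(a) Let $\tau_i$ be the least positive integer with $\eta\rho^{\tau_i-1}\le(Nn_i)^{-2}$. If $\lfloor n_i/\tau_i\rfloor\ge m_i$ for all $i$, then CFTD applied to every $\tau_i$-th tuple satisfies (2) with $m_i^3$ replaced by $\tau_im_i^3$.

(b) For suitable absolute constants $\eta,\rho$, the lower bounds in (5)–(7) hold for stationary trajectories, with each budget in those formulas increased by one.

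**Remark 5.** Linear speedup therefore survives Markovian sampling. Because $\tau_i$ grows logarithmically, Theorem 4 does not give a sharp exponent.

### 4.3 Technical Differences of the Analysis

Analyses of federated TD control how far local models drift apart. Here the obstacle is a local bias that averaging cannot remove.

With step size $u$, our recursion estimates $C_i^{-1}$ with relative bias $e^{-u\lambda_iC_i}$. The choice $u=\chi=1$ is a stochastic Neumann series. Larger steps would reduce the bias, but stability is guaranteed only on the disc $|1-u|\le1$. We reproduce the effect of larger steps by analytic continuation from this disc. This requires large aggregation weights, whose variance is paid for by the number of agents.

The map $w=1/u$ sends the part of the right half-plane outside the disc to the strip $0<\operatorname{Re}w<1/2$. The function $\pi\cot\pi w$ is purely imaginary on both edges and has the same pole as $1/w$. This produces (3). The lower bound applies the maximum principle on the same strip to an arbitrary local estimator.

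## 5 Conclusion and Future Work

The average MSPBE can be minimized with linear speedup, but only while $\log N$ is at most a constant multiple of $\omega n$. Beyond that point the gain from collaboration becomes logarithmic, and complex step sizes attain the optimal exponent.

Two gaps remain. We have placed the transition constant between $\pi^2$ and $11.09$ without determining it. Under Markovian sampling, our bounds on the required budget differ by a logarithmic factor.

# Appendix

## A Proof of the Upper Bounds

### A.1 Constructing the Filter

**Lemma 1.** Let $a>0$, $L\ge0$ and $\mathcal E=\mathcal E(a,L)$. There is a filter with

$$V\le\frac C\delta e^{L/2-\mathcal E},\qquad|R(x)|\le\frac C\delta e^{-\mathcal E}\quad\text{for all }x\ge\frac a{1-\delta}.$$

*Proof.* If $\mathcal E<1$, take $(u,\chi)=(0,1)$. If $L<\pi^2a$, decrease $a$ to $L/\pi^2$, which leaves $\mathcal E$ unchanged. We may therefore assume $\mathcal E\ge1$ and $L\ge\pi^2a$.

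On the strip $0\le\operatorname{Re}w\le1/2$, define

$$f(w)=a\pi\cot\pi w+Lw,\qquad D_x(w)=e^{-(1-\delta)x/w}-e^{-x/w}.$$

We have $|e^f|=1$ on the left edge and $|e^f|=e^{L/2}$ on the right edge.

For $x\ge a/(1-\delta)$, we have $|D_x(w)|\le2|e^{-a/w}|$. Since $\pi\cot\pi w-1/w$ is bounded on the strip, $D_xe^f$ is bounded and analytic inside it. It therefore equals the integral of its boundary values against harmonic measure $\varpi_w$. The left edge contributes at most 2, so for real $w\in(0,1/2)$,

$$\Big|D_x(w)-e^{-f(w)}\int_{\text{right edge}}D_xe^f\,d\varpi_w\Big|\le2e^{-f(w)}.\tag{9}$$

Let $y_k=(1-\delta)^k/2$. For $x>0$, the sum $\sum_{k\ge1}D_x(y_k)$ telescopes to $e^{-2x}$. Define

$$R(x)=e^{-2x}-\sum_{k\ge1}e^{-f(y_k)}\int_{\text{right edge}}D_xe^f\,d\varpi_{y_k},\qquad\Sigma=\sum_{k\ge1}e^{-f(y_k)}.$$

Then $R(0)=1$, and (9) gives $|R(x)|\le2\Sigma$ for $x\ge a/(1-\delta)$.

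On the right edge, $|1-1/w|=1$. Hence $2$, $1/w$ and $(1-\delta)/w$ all lie in the disc $|1-u|\le1$. It follows that $R(x)=\int e^{-ux}d\sigma(u)$ for a complex measure $\sigma$ on this disc, with total variation $V\le1+2e^{L/2}\Sigma$. Draw $u\sim|\sigma|/V$ and set $\chi=V\frac{d\sigma}{d|\sigma|}(u)$.

It remains to bound $\Sigma$. The partial fraction expansion of the cotangent gives

$$1/w-4w\le\pi\cot\pi w\le1/w\qquad(0<w\le1/2).$$

The right inequality, at $w=\sqrt{a/L}$, gives $\mathcal E\le2\sqrt{aL}$. Writing $w=\sqrt{2a/L}\,e^s$, the left inequality gives

$$f(w)\ge a/w+Lw/2=\sqrt{2aL}\cosh s.\tag{10}$$

Thus $f(w)\ge\mathcal E\max\{1,\cosh(s)/\sqrt2\}$. The values of $s$ corresponding to the $y_k$ are at least $\delta$ apart, and $\mathcal E\ge1$. Summing gives $\Sigma\le(C/\delta)e^{-\mathcal E}$. Since $\mathcal E\le L/2$, both bounds follow. □

### A.2 Bounding the Error

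**Lemma 2.** Suppose agent $i$'s filter has weight bound $V_i$ and satisfies $|R_i(x)|\le\beta_i$ for $x\ge\omega\lambda_i$. Put

$$\kappa_i=\Pr(\mathrm{Poisson}(\lambda_i)\ge m_i-2),\qquad\Xi=\frac1{N^2}\sum_i\frac{V_i^2m_i^2}{M_i}+\Big(\frac1N\sum_iV_im_i\kappa_i\Big)^2 .$$

Then

$$\mathbb E\|\hat\theta-\theta^\circ\|_H^2\le CB^4\Big[\Big(\frac1N\sum_i\beta_i\Big)^2+\Xi\Big].\tag{11}$$

If every $\beta_i\le1/2$, then also

$$\mathbb E\|\hat\theta-\theta^\circ\|_H^2\le\frac8N\sum_i\beta_i^2F_i(\theta^\circ)+CB^4\,\Xi.\tag{12}$$

*Proof.* The matrix $I-u\phi\phi^\top$ is normal, with eigenvalues in $\{1,\,1-u\|\phi\|^2\}$. It is therefore a contraction. Hence $\|v_K\|\le2K$ and $|z|\le2V_iK$.

By independence,

$$\mathbb E[v_K\mid u,K,\phi_0]=C_i^{-1}\big(I-(I-uC_i)^K\big)\phi_0 .$$

Without the cutoff on $K$, a record would thus have mean $(A_i^\top W_iA_i,\ A_i^\top W_ib_i)$, where

$$W_i=C_i^{-1}\big(I-\operatorname{Re}R_i(\lambda_iC_i)\big).$$

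Let $(H_W,h_W)$ be the average of these pairs, and put

$$\zeta=\sup_{\|\theta\|\le2B}\|(\hat H-H_W)\theta-(\hat h-h_W)\|.$$

Since $\mathbb E[K;K>m_i-2]=\lambda_i\kappa_i$, the cutoff changes a record's mean by at most $CV_im_i\kappa_i$ in Frobenius norm. Records are independent and have norm at most $CV_im_i$. Consequently $\mathbb E\zeta^2\le CB^2\Xi$.

For (11), replacing $(H_W,h_W)$ by $(H,h)$ changes $\zeta$ into a quantity $\zeta'\le\zeta+10BN^{-1}\sum_i\beta_i$. As $\theta^\circ$ is feasible in the last step of the algorithm, $\|H(\hat\theta-\theta^\circ)\|\le2\zeta'$. By (1), $\|\hat\theta-\theta^\circ\|_H\le2B\zeta'$.

For (12), note that $H_W\succeq H/2$. Let

$$\theta_W=H_W^{-1}h_W,\qquad\bar\beta^2=\frac1N\sum_i\beta_i^2F_i(\theta^\circ)\le\frac14 .$$

Since $H\theta^\circ=h$,

$$h_W-H_W\theta^\circ=-\frac1N\sum_iA_i^\top C_i^{-1}\operatorname{Re}R_i(\lambda_iC_i)\,g_i(\theta^\circ).$$

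By Cauchy–Schwarz, its inner product with any $y$ is at most $\bar\beta\|y\|_H$. Taking $y=\theta_W-\theta^\circ$ gives $\|\theta_W-\theta^\circ\|_H\le2\bar\beta\le1$.

Thus $\theta_W$ is feasible, so $\|H_W(\hat\theta-\theta_W)\|\le2\zeta$ and $\|\hat\theta-\theta_W\|_H\le4B\zeta$. The triangle inequality proves (12). □

### A.3 Final Results

We use the Chernoff bound

$$\Pr(\mathrm{Poisson}(\lambda)\ge k)\le e^{-\delta(k-(1+\delta)\lambda)} .$$

*Theorem 1.* Apply Lemma 1 with $(a,L)=(L_i/\pi^2,L_i)$, and set $\lambda_i=L_i/((1-\delta)\pi^2\omega)$. Then

$$V_i\le C/\delta,\qquad\beta_i\le(4Nn_i)^{-1/2},\qquad\kappa_i\le e^{-L_i}.$$

Substitute these into (12), using $M_i\ge n_i/(2m_i)$ and $F_i(\theta^\circ)\le(1+2B)^2$. This proves (2).

*Upper bound in Theorem 2.* Use one block of length $n$, the mean $\lambda=(1-2\delta)(n-2)$, and the filter for $(a_-,L_-)$. Then $\omega\lambda\ge a_-/(1-\delta)$ and $\kappa\le2e^{-\delta^2n}$.

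Put $\beta=(C/\delta)e^{-\mathcal E(a_-,L_-)}$. If $L_-=0$ or $\beta>1/2$, output zero, whose excess is at most 1. Otherwise (12) bounds the expected excess by

$$8\beta^2+CB^4n^2e^{L_-}\beta^2(N^{-1}+\kappa^2)\le C\beta^2 .$$

*Upper bound in Theorem 3.* Agent $j$ uses one block, the mean $(1-2\delta)(n_j-2)$, and the filter for $(a_{-,j},\log j)$. Let $\varepsilon^2$ be the maximum in (8). Then

$$\beta_j\le C_\delta N\varepsilon/j,\qquad V_j\le C_\delta N\varepsilon/\sqrt j,\qquad\kappa_j\le2/N .$$

Substitution in (11) proves (8). □

## B Proof of the Lower Bounds

Let $J$ be a set of $j$ agents whose budgets are at most $n$, where $j\ge2$ is even.

### B.1 Hard Instances

There are eight states, with features

$$\phi(x_\xi)=(\xi\sqrt{3\omega},0),\quad\phi(z_\xi)=(\xi,0)\quad(\xi\in\{-1,0,1\}),\qquad\phi(y)=(0,1),\qquad\phi(o)=0 .$$

An environment is indexed by $p\in[\omega,1]$ and $\xi$.

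- It has the cycle $x_\xi\to y\to o\to x_\xi$, with stationary mass $\delta/3$ at each of these states. Unused $x$-states also lead to $y$.
- The states $z_1,z_{-1},z_0$ are absorbing, with masses $(1-\delta)p/2$, $(1-\delta)p/2$ and $(1-\delta)(1-p)$.
- The reward is 1 on leaving an $x$-state, and 0 otherwise.

Agents in $J$ have $\xi_i=\pm1$. All others have $(p_i,\xi_i)=(1,0)$. The covariance is

$$C_i=\operatorname{diag}\big(\xi_i^2\delta\omega+(1-\delta)p_i,\ \delta/3\big)\succeq\omega I .$$

Given $\xi_i$, the data of agent $i\in J$ can be simulated from one $\mathrm{Binomial}(n,p_i)$ variable.

For some $\alpha_i>0$ that does not depend on the sign of $\xi_i$,

$$g_i(\theta)=\Big(\xi_i\frac{\delta\sqrt{3\omega}}3(1+\gamma\theta_2)-\alpha_i\theta_1,\ \ -\frac\delta3\theta_2\Big).$$

Put

$$q=\frac{\delta\omega}{1-\delta},\qquad\Gamma(p)=\frac q{q+p},\qquad e_i=\frac{\alpha_i}{\sqrt{(C_i)_{11}}} .$$

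Minimizing over $\theta_1$ gives

$$\min_{\theta_1}F(\theta)=\frac\delta3\big[S(1+\gamma\theta_2)^2+\theta_2^2\big],$$

where $S\in[0,1]$ is given by

$$NS=\sum_{i\in J}\Gamma(p_i)-Z,\qquad Z=\frac{\big(\sum_{i\in J}\xi_ie_i\sqrt{\Gamma(p_i)}\big)^2}{\sum_{i=1}^Ne_i^2}.\tag{13}$$

Thus $\theta_2^\circ=-\gamma S/(1+\gamma^2S)$. This function of $S$ has derivative at least $1/8$ in absolute value. Clipping $\hat\theta_2$ to its range and inverting yields an estimator $\hat S$ with

$$F(\hat\theta)-F(\theta^\circ)\ge\frac\delta{192}(\hat S-S)^2.\tag{14}$$

Reducibility is inessential. Mixing the law of $(s,s')$ with the uniform law produces positive transition matrices that satisfy Assumption 2. As the mixing weight tends to zero, the data laws and $(H,h)$ converge uniformly. The bounds below concern the probability of a large error, so they persist for these chains.

### B.2 Reduction to Approximation

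Write $\mathrm{Bin}_k(p)=\binom nkp^k(1-p)^{n-k}$. Let $\nu_0$ be the law of $\max\{\omega,k/n\}$ for $k$ uniform on $\{0,\dots,n\}$, and put $\mu_k=\int\mathrm{Bin}_k\,d\nu_0$. On $[\omega,1]$, the function $\mathrm{Bin}_k$ is maximized at $\max\{\omega,k/n\}$. Therefore

$$\mathrm{Bin}_k(p)\le(n+1)\mu_k\qquad(\omega\le p\le1).\tag{15}$$

Define

$$\Lambda=\inf_{t\in\mathbb R^{n+1}}\Big\{\max_{\omega\le p\le1}\Big|\sum_kt_k\mathrm{Bin}_k(p)-\Gamma(p)\Big|+j^{-1/2}\Big(\sum_kt_k^2\mu_k\Big)^{1/2}\Big\}.$$

**Lemma 3.**

$$\mathcal R\ge\frac{c_\delta}{1+\omega n}\Big(\frac jN\Big)^2(\Lambda+j^{-1/2})^2 .$$

*Proof.* First give half of $J$ each sign, and give all of $J$ the same $p$, so that $Z=0$. Compare $p=\omega$ with $p=\omega(1+s)$, where $s=1/(4\sqrt{j(1+\omega n)})$. The total Kullback–Leibler divergence is at most $2jn\omega s^2\le1/8$. The values of $\Gamma$ differ by at least $\delta s/2$. Le Cam's two-point bound and (14) prove the lemma when $\Lambda\le1000j^{-1/2}$.

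Now suppose $\Lambda>1000j^{-1/2}$. Write the two norms defining $\Lambda$ as maxima over their dual unit balls, which are weak-* compact. The minimax theorem gives a signed measure $\Delta$ on $[\omega,1]$ with

$$\|\Delta\|\le1,\qquad\sum_k\frac{(\int\mathrm{Bin}_k\,d\Delta)^2}{\mu_k}\le\frac1j,\qquad\int\Gamma\,d\Delta=\Lambda .$$

By Cauchy–Schwarz, its total mass $D$ satisfies $|D|\le j^{-1/2}$. Replace $\Delta$ by $\Delta-D\nu_0$. The middle inequality is preserved, the total mass becomes zero, $\|\Delta\|\le2$, and $\int\Gamma\,d\Delta\ge\Lambda-j^{-1/2}$.

The positive and negative parts $\Delta_\pm$ now have a common mass $s_0\le1$. Define the priors

$$\nu_\pm=\Delta_\pm/4+(1-s_0/4)\nu_0 .$$

Their binomial mixtures have $\chi^2$-divergence at most $1/(12j)$. Draw the $p_i$, $i\in J$, independently from one of these priors, and draw independent uniform signs. The two laws of all the data have total variation distance at most $\frac12\sqrt{e^{1/12}-1}<0.15$.

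The two centers $j\int\Gamma\,d\nu_\pm$ differ by some $G\ge j\Lambda/5\ge200\sqrt j$. In (13), the sum has variance at most $j$, and $\mathbb EZ\le1$. So under either prior, $NS$ lies within $20\sqrt j\le G/10$ of its center with probability at least $0.89$.

Under one of the priors, $N\hat S$ lies on the wrong side of the midpoint with probability at least $0.42$. Hence $|\hat S-S|\ge0.4\,G/N$ with probability at least $0.3$. Apply (14). □

### B.3 Bounding the Approximation Error

**Lemma 4.** With $L=\log(j(n+1)/\omega^2)$ and $a_+=(1+3\delta)\omega(n+1)$,

$$\Lambda+j^{-1/2}\ge\frac\delta{16}\,e^{-\mathcal E_+(a_+,L)} .$$

*Proof.* Fix $t$ and put

$$T=\sum_kt_k\mathrm{Bin}_k,\qquad\beta=\max_{[\omega,1]}|T-\Gamma|,\qquad U^2=\sum_kt_k^2\mu_k .$$

The polynomial $Q(p)=1-(p+q)T(p)/q$ satisfies

$$Q(-q)=1,\qquad|Q(p)|\le\beta(1+p/q)\quad(\omega\le p\le1).\tag{16}$$

*Step 1: growth in the complex plane.* Define

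$$a=(n+1)\log\frac1{1-\omega},\qquad p(x)=1-e^{-x/(n+1)} .$$

Let $x$ be complex with $|x|\ge a$. Write $z=x/(n+1)$, $p=p(x)$ and $\bar p=p(|x|)\in[\omega,1)$. Since $|p|\le e^{-\operatorname{Re}z}(e^{|z|}-1)$,

$$\frac{|p|^2}{\bar p}+\frac{|1-p|^2}{1-\bar p}\le e^{2(|z|-\operatorname{Re}z)} .$$

Cauchy–Schwarz with weights $\mathrm{Bin}_k(\bar p)$, followed by (15), gives

$$|T(p)|\le\sqrt{n+1}\,Ue^{n(|z|-\operatorname{Re}z)} .$$

Also $|p+q|\le2e^{|z|-\operatorname{Re}z}$. Therefore

$$|Q(p(x))|\le\Big(1+\frac{2\sqrt{n+1}\,U}q\Big)e^{|x|-\operatorname{Re}x}\qquad(|x|\ge a).\tag{17}$$

*Step 2: change of variables.* Let $L_1=\max\{L,(\pi^2+4)a\}$, and define

$$x(w)=w^2\Big(\frac{a\pi^2}{\sin^2\pi w}-L_1\Big),\qquad\Theta(w)=\frac{x(w)}w-a\pi\cot\pi w-Lw,$$

$$\Psi(w)=\frac{Q(p(x(w)))\,e^{\Theta(w)}}{(1+w\sqrt{L_1/a})^2}.$$

The singularities at zero are removable. Thus $\Psi$ is analytic on the closed strip $0\le\operatorname{Re}w\le1/2$, where it grows at most like $\exp(O(1+|w|^2))$. By the Phragmén–Lindelöf principle, $|\Psi|$ is bounded by its supremum on the two edges.

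*Step 3: the left edge.* For $w=iy$, the number $\Theta(w)$ is purely imaginary, and

$$x(iy)=a\Big(\frac{\pi y}{\sinh\pi y}\Big)^2+L_1y^2\in[a,\ a+L_1y^2].$$

The lower bound follows from $L_1\ge\pi^2a$ and $(\pi y\coth\pi y)^2\ge1$. Use (16), together with $p(x)\le x/(n+1)$ and $a/((n+1)q)\le1/\delta$. This gives

$$|\Psi(iy)|\le2\beta/\delta .$$

*Step 4: the right edge.* For $w=1/2+iy$, we have $x(w)=-\ell w^2$, where

$$\ell=L_1-\frac{a\pi^2}{\cosh^2\pi y}\ge4a .$$

Consequently

$$|x|\ge a,\qquad|x|-\operatorname{Re}x=\ell/2,\qquad\operatorname{Re}\Theta=-\ell/2-L/2 .$$

The two terms in $\ell$ cancel. By (17),

$$|\Psi(w)|\le\Big(1+\frac{2\sqrt{n+1}\,U}q\Big)e^{-L/2}\le j^{-1/2}(1+2U/\delta).$$

*Step 5: an interior point.* Put $a_0=(n+1)\log(1+q)$, so that $a_0\le\delta a/(1-\delta)\le a/3$. The function

$$G(w)=a_0/w+a\pi\cot\pi w+L_1w$$

is convex on $(0,1/2]$, with $G'(w)=-(a_0+x(w))/w^2$. Since $x(0)=a$ and $x(1/2)\le-a$, it has an interior minimizer $w^\circ$ satisfying $x(w^\circ)=-a_0$.

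At this point $p(x(w^\circ))=-q$, so the factor $Q$ in $\Psi$ equals 1. Moreover $L_1(w^\circ)^2\le a_0+\pi^2a/4\le3a$, so the denominator of $\Psi$ is at most 8.

If $L_1>L$, then $x(w_1)=0$ and hence $w^\circ>w_1$. Whether or not $L_1>L$, it follows that for every $w\in(0,w_1]$,

$$-\Theta(w^\circ)=G(w^\circ)-(L_1-L)w^\circ\le\frac{a_0}w+a\pi\cot\pi w+Lw .$$

On this interval $\pi w\cot\pi w\ge2w_1>1/1.6$. Also $a+1.6a_0\le a_+$, because $\omega\le\delta/3$ and $\delta\le1/4$. Hence

$$\frac18e^{-(a_+\pi\cot\pi w+Lw)}\le|\Psi(w^\circ)|\le\frac2\delta\big(\beta+j^{-1/2}U+j^{-1/2}\big).$$

Take the infimum over $t$ and optimize over $w\le w_1$. The remaining choice $w=1/2$ is covered by $e^{-L/2}\le j^{-1/2}$. □

### B.4 Final Results

Take $J$ to be the $j$ slowest agents. Lemmas 3 and 4 give (7) for even $j$. For odd $j$, discard one of them and use the monotonicity of $\mathcal E_+$. The choice $j=N$ gives the lower bound in (5).

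For (6), use Chebyshev's extremal inequality: a real polynomial of degree $k$ bounded by 1 on $[-1,1]$ has modulus at most $e^{k\sqrt{2s}}$ at $\pm(1+s)$. The polynomial $Q$ has degree at most $n+1$. After rescaling $[\omega,1]$, (16) gives

$$1\le(2\beta/q)\,e^{2.5(n+1)\sqrt\omega}.$$

Thus $\Lambda\ge(q/2)e^{-2.5(n+1)\sqrt\omega}$, and Lemma 3 proves (6). □

## C Proof of (4) and the Corollaries

The minimizer in (3) equals $1/2$ when $L\le\pi^2a$, and is at most $w_1$ when $L\ge(\pi^2+4)a$. This proves the equality in (4). Between these ranges,

$$\mathcal E_+=\min\{L/2,\ 2a+w_1L\}.$$

The two lines are the tangents to the concave function $\mathcal E(a,\cdot)$ at the ends of the window. The ratio $\mathcal E_+/\mathcal E$ is largest where they meet, at $L/a=11.083\ldots$. There $\mathcal E_+<5.55a$ and $\mathcal E>5.45a$, which proves (4).

Both exponents are nondecreasing in each argument and homogeneous of degree one. From (3), (10) and the bound $\pi\cot\pi w\le1/w$,

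$$\min\{L/2,\sqrt{2aL}\}\le\mathcal E(a,L)\le2\sqrt{aL}.\tag{18}$$

*Corollary 1.* For fixed $\delta$, we have $L_\pm=(1+o(1))\log N$ and $a_\pm=(1\pm3\delta+o(1))\omega n$. By (18), the logarithms of the prefactors in (5) are $o(\mathcal E)$. Letting $\delta\to0$ proves the first assertion.

If $L\ge11.09a$, then $2\mathcal E_+\le4a+2w_1L\le0.9998L$, which proves the second. The third follows by expanding (3) as $L/a\to\infty$.

*Corollary 2.* Set $\delta=1/4$. For $n=\lfloor1/(\omega\log N)\rfloor$, we have $a_+L_+=O(1)$. So (4), (5) and (18) give $\mathcal R\ge c$.

For $n=\lceil K/(\omega\log N)\rceil$ with a constant $K\ge16$, we have $\delta^2n\ge\log N$. Eventually $L_-\ge(\log N)/6$. By (5) and (18), a sufficiently large $K$ gives $\mathcal R\le\varepsilon$. □

## D Proof of Theorem 4

(a) By Assumption 3, the retained tuples can be coupled with independent stationary tuples. The coupling fails with probability at most

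$$\sum_in_i\eta\rho^{\tau_i-1}\le N^{-2}\sum_in_i^{-1}.$$

The excess MSPBE of the output is always at most $36B^2$. The proof of Theorem 1 now applies with $M_i\ge n_i/(4\tau_im_i)$.

(b) Modify the instances of B.1 as follows. From $o$ and from each $z$-state, move to $x_\xi$ with probability $\alpha=\delta/(3-2\delta)$. Otherwise move to $z_1,z_{-1},z_0$ with probabilities $p/2,p/2,1-p$.

The stationary distribution is unchanged. Every row of $P^3$ dominates $(1-\alpha)^2$ times this common transition law, so Assumption 3 holds with absolute constants.

The contributions of $z_1$ and $z_{-1}$ to $\mathbb E[\phi(s)\phi(s')^\top]$ cancel. Thus $g_i$ changes only through the positive number $\alpha_i$, whose value was never used. Finally, a stationary trajectory with $n$ transitions can be simulated from $n+1$ independent $\mathrm{Bernoulli}(p)$ variables. Appendix B therefore applies with $n+1$ in place of $n$. □
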